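# A Sample-Optimal Linear-Time Algorithm for Learning Halfspaces with a Soft Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns halfspaces in $\mathbb R^n$ to error $\epsilon$, with failure probability $\delta$, from

$$\mathcal O\left(\frac1\epsilon\left(n+\log\frac1\delta\right)\right)$$

labeled examples in expected time

$$\mathcal O\left(\frac n\epsilon\left(n+\log\frac1\delta\right)\right).$$

The sample size matches the lower bound of Long (1995), and the time is within a constant factor of the time needed to read that sample. This removes the logarithmic overhead from both bounds of Schmalhofer (2020). The examples need not be uniform on the sphere. We only require that bands around the target hyperplane have at most a constant times the probability they would have under the uniform distribution. This covers, for instance, all affine halfspaces under all isotropic log-concave distributions. The hypothesis is a combination of $\mathrm{polylog}(1/\epsilon)$ halfspaces.

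**Keywords:** Halfspace learning, optimal PAC learning, linear time, soft margin, boosting

## 1. Introduction

Let $s:=(n+\log(1/\delta))/\epsilon$. Learning $n$-dimensional halfspaces takes $\Omega(s)$ examples, even under the uniform distribution on the unit sphere (Long (1995)). Reading so many examples takes time $\Theta(ns)$. We ask when learning is possible within the same two bounds.

Fast perceptron-type algorithms come close for special distributions. Theorem 2 of Schmalhofer (2020) states that ADAPTIVEPERCEPTRON learns under the uniform distribution from $\mathcal O(\frac n\epsilon\log\frac1{\epsilon\delta})$ examples, spending time $\mathcal O(n)$ on each. That paper asks which other distributions admit such a result. Its reflection update goes back to Motzkin and Schoenberg (1954) and was also analyzed on the sphere by Dasgupta et al. (2009) and Yan and Zhang (2017). Assumptions that control anti-concentration only in the direction of the target were studied by Frei et al. (2021) and Block and Simchowitz (2022), who obtain polynomial bounds.

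A second line of work attains the optimal sample size with more computation. Balcan and Long (2013) do so for log-concave distributions, and Hanneke (2016) for all distributions. A majority of three consistent hypotheses already suffices (Aden-Ali et al. (2024), Rawal and Zhivotovskiy (2026)), and these can be found by linear programming. Høgsgaard (2025) asks whether an optimal learner can run in time linear in the sample size. He comes within two logarithmic factors, apart from the cost $F$ of fitting $\mathcal O(n)$ examples. Table 1 lists these results.

**Table 1:** Bounds for learning halfspaces. The factors hidden in the linear programming bound also depend on the numerical precision.

| article | sample complexity | time complexity | distribution |
|---|---|---|---|
| Long (1995) | $\Omega(s)$ | – | uniform |
| Balcan and Long (2013) | $\mathcal O(s)$ | poly | log-concave |
| Yan and Zhang (2017) | $\tilde{\mathcal O}(n/\epsilon)$ | $\tilde{\mathcal O}(n^2/\epsilon)$ | uniform |
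| Schmalhofer (2020) | $\mathcal O(\frac n\epsilon\log\frac1{\epsilon\delta})$ | $\mathcal O(\frac{n^2}\epsilon\log\frac1{\epsilon\delta})$ | uniform |
| Frei et al. (2021) | poly | poly | soft margin |
| Høgsgaard (2025) | $\mathcal O(s)$ | $\mathcal O((ns+F)\log\frac1{\epsilon\delta}\log\frac s\delta)$ | arbitrary |
| Rawal and Zhivotovskiy (2026) with van den Brand et al. (2021) | $\mathcal O(s)$ | $\tilde{\mathcal O}(ns+n^{2.5})$ | arbitrary |
| this paper | $\mathcal O(s)$ | $\mathcal O(ns)$, expected | soft margin |

We obtain $\mathcal O(s)$ examples and time $\mathcal O(ns)$ simultaneously, for all $n$, $\epsilon$ and $\delta$, under the soft margin condition alone. There is no logarithmic overhead and no additive polynomial in $n$. To our knowledge no earlier algorithm achieves this. Under the same condition ADAPTIVEPERCEPTRON may need $\Omega(1/\epsilon^2)$ examples, even in the plane. In return, our algorithm stores examples, its hypothesis is not a single halfspace, and its constants are large.

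Section 2 fixes the model and gives examples of soft margins. Section 3 develops the algorithm and credits its ingredients. Section 4 proves the main result, Theorem 5, and Section 5 lists open problems.

## 2. Preliminaries

Let $n\ge2$. The target is $f^*(x)=\operatorname{sign}\langle w^*,x\rangle$ with $\|w^*\|=1$. The learner receives pairs $(x,f^*(x))$, where the points $x$ are drawn independently from an unknown distribution on $\mathbb R^n\setminus\{0\}$. The error of a hypothesis $h$ is $\mathbb P[h(x)\ne f^*(x)]$. The distribution has a *soft margin with constant $K\ge1$* if

$$\mathbb P\left[|\langle w^*,x\rangle|\le \frac{t}{\sqrt n}\|x\|\right]\le Kt\qquad\text{for all }t>0.\tag{1}$$

The learner is given $K$. We mostly work with the *signed example* $z=f^*(x)\,x/\|x\|$, a unit vector with $\langle w^*,z\rangle\ge0$.

Arithmetic operations on reals (including roots and logarithms), comparisons, array accesses and uniform random draws have unit cost. Thus one can sample from a finite distribution in constant time after linear preprocessing (Vose (1991)). The letter $C$ denotes absolute constants that may change from line to line, and $(y)_+=\max(y,0)$.

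**Proposition 1 (examples)**

*(a) The uniform distribution on the sphere satisfies (1) with $K=1$.*

*(b) A log-concave distribution, possibly on an affine subspace, with $r^2=\mathbb E\|x\|^2$ and $a^2=\mathbb E\langle w^*,x\rangle^2>0$ satisfies (1) with $K=\mathcal O(1+r/(a\sqrt n))$.*

*(c) Condition (1) is preserved under arbitrary mixtures.*

If $x$ is isotropic and log-concave, then $(x,1)$ has the identity as its second moment matrix. So (b) gives $K=\mathcal O(1)$ for every affine halfspace.

**Proof** For $n\ge3$ a coordinate of a uniform unit vector has density at most $\sqrt{n/(2\pi)}$. For $n=2$ we have $\mathbb P[|x_1|\le\tau]=\frac2\pi\arcsin\tau\le\tau$. This gives (a), and (c) is immediate.

For (b), let $Y=\langle w^*,x\rangle$ have mean $\mu$, variance $\sigma^2$ and density $f$. (If $\sigma=0$, Markov's inequality for $\|x\|$ suffices.) Put $Y'=(Y-\mu)/\sigma$. Each coordinate $x_i$ is an affine function either of $Y'$ or of an isotropic log-concave pair $(Y',Y'')$. By Cauchy–Schwarz, $x_i^2\le\mathbb E[x_i^2](1+Y'^2+Y''^2)$, where $Y''=0$ in the first case. Isotropic log-concave densities in dimensions one and two are at most $Ce^{-\|y\|/C}$ (Klivans et al. (2009)). Hence both $f(y)$ and $f(y)\,\mathbb E[\|x\|^2\mid Y=y]/r^2$ are at most $(C/\sigma)e^{-|y-\mu|/(C\sigma)}$. For $|y|\le a/4$ this is $\mathcal O(1/a)$, because $\sigma\ge a/2$ or $|y-\mu|\ge a/2$. By Markov's inequality,

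$$\mathbb P[|Y|\le\tau\|x\|]\le\mathbb P[\tau\|x\|\ge a/4]+\frac Ca\int_{\mathbb R}\min\left(1,\frac{\tau^2r^2}{y^2}\right)dy=\mathcal O(\tau r/a).$$

Now set $\tau=t/\sqrt n$. ∎

We use the following standard bounds.

**Lemma 2 (deviation bounds)** *Let $\hat{\mathbb P}$ and $\hat{\mathbb E}$ refer to $k$ i.i.d. points in $\mathbb R^n$, and let $t\ge1$. Each of the following inequalities holds with probability at least $1-e^{-t}$.*

*(a) For a fixed event $E$, $\hat{\mathbb P}[E]\le2\mathbb P[E]+Ct/k$ and $\mathbb P[E]\le2\hat{\mathbb P}[E]+Ct/k$. If $\mathbb P[E]\le\rho$ and $\rho k\ge t$, then $\hat{\mathbb P}[E]\le3\rho$.*

*(b) Simultaneously for all sets $E$ obtained by applying a fixed Boolean function to $T$ affine halfspaces,*
$$\mathbb P[E]\le2\hat{\mathbb P}[E]+C\,\frac{Tn\ln(2+k/n)+t}k.$$

*(c) Fix $\psi:\mathbb R^n\to[0,1]$. Simultaneously for all $\ell=(q-\frac14)_+$, where $q$ is any average of indicators of affine halfspaces,*
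$$\mathbb E[\psi\ell]\le\hat{\mathbb E}[\psi\ell]+C\sqrt{\mathbb E[\psi^2]\frac{n+t}k}+C\frac{n+t}k.$$

**Proof** Part (a) is the Chernoff bound. Part (b) is the relative Vapnik–Chervonenkis bound together with Sauer's lemma; see Boucheron et al. (2005).

Part (c) follows the margin argument of Koltchinskii and Panchenko (2002). Apply symmetrization, then contraction with the maps $y\mapsto(y-\psi(z_i)/4)_+$, and then pass from averages to single halfspaces $H$. The expected supremum of $(\mathbb E-\hat{\mathbb E})[\psi\ell]$ is then at most twice the Rademacher average of $\{\psi\mathbf 1_H\}$. Haussler's (1995) bound, applied to the measure with weights $\psi(z_i)^2$, covers this class by $(C/\theta)^{2(n+1)}$ empirical $L_2$-balls of radius $\theta(\hat{\mathbb E}\psi^2)^{1/2}$. So Dudley's integral bounds the Rademacher average by $C\sqrt{n\mathbb E[\psi^2]/k}$. By Talagrand's inequality, with probability $1-e^{-t}$ the supremum is at most twice its mean plus $\sqrt{2t\mathbb E[\psi^2]/k}+Ct/k$. ∎

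Note that $n\ln(2+k/n)$ increases with $n$.

## 3. Cascade – The Algorithm

ADAPTIVEPERCEPTRON starts with the first signed example and replaces $w$ by $w-2\langle w,x\rangle x$ on each counterexample. This rule is too slow for our setting.

**Proposition 3 (reflections do not suffice)** *For all small $\epsilon$ there is a distribution on the unit circle with $K=4$ on which* ADAPTIVEPERCEPTRON *needs $\Omega(1/\epsilon^2)$ examples to reach error $\epsilon$ with probability $1/2$.*

**Proof** Let $w^*=(0,1)$. Give mass $2\epsilon$ to each of $(\pm\cos\epsilon,\sin\epsilon)$ and the remaining mass to $(\sin\frac\pi6,\cos\frac\pi6)$. Then (1) holds with $K=4$. Write $w=(\sin\theta,\cos\theta)$. With probability $1-4\epsilon$ the algorithm starts at $\theta=\pi/6$. While $2\epsilon\le|\theta|\le\pi/6$, exactly one light point is misclassified, the error is $2\epsilon$, and an update lowers $|\theta|$ by $2\epsilon$. So $\Omega(1/\epsilon)$ updates are needed, and each example causes one with probability $2\epsilon$. Markov's inequality finishes the proof. ∎

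Examples near the target hyperplane are expensive to fit, but by (1) they are rare. We therefore use three stages of increasing precision. Each stage may abstain, and the next stage sees only the examples left over. Abstaining near a hyperplane and continuing on the remainder is an idea of Blum et al. (1998).

Each stage has a parameter $\rho\in(0,1]$ and sets $\gamma:=\rho/(2K\sqrt n)$. A signed example $z$ is *close* if $\langle w^*,z\rangle<2\gamma$. Its *plus copy* and *minus copy* are $z^\pm:=(z,\pm\gamma)\in\mathbb R^{n+1}$. A vector $u$ *errs* on a copy $a$ if $\langle u,a\rangle\le0$. It *supports* the label $b$ at $x$ if $\langle u,(bx/\|x\|,-\gamma)\rangle>0$.

**Proposition 4 (first properties)**

*(a) An example is close with probability at most $\rho$.*

*(b) If $u$ supports the wrong label, it errs on $z^+$. If it does not support the true label, it errs on $z^-$.*

*(c) The vector $u^*:=(w^*,1)$ satisfies $(\gamma-\langle u^*,z^+\rangle)_+=0$ and $(\gamma-\langle u^*,z^-\rangle)_+\le2\gamma\cdot\mathbf 1[z\text{ is close}]$.*

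**Proof** Part (a) is (1) with $t=\rho/K$. For (b), the vector $(bx/\|x\|,-\gamma)$ equals $-z^+$ for the wrong label and $z^-$ for the true label. Part (c) follows from $\langle u^*,z^\pm\rangle=\langle w^*,z\rangle\pm\gamma$. ∎

Thus wrong predictions are controlled by the plus copies, all of which have margin $\gamma$. Close examples only force abstentions.

For sufficiently large constants $C_1,\dots,C_4$ put

$$N:=n+\lceil\ln(C_1/\delta)\rceil,\qquad R:=\lceil C_2/\epsilon\rceil,\qquad m:=RN,\qquad L:=\ln R,\qquad\alpha:=2^{-18}.$$

A *committee* is a list of vectors in $\mathbb R^{n+1}$. We write $q^\pm(z)$ for the fraction of its members that err on $z^\pm$, and $\ell^\pm:=(q^\pm-\frac14)_+$. The algorithm has four subroutines.

**HINGE** receives $M\ge n$ vectors $a_i\in\mathbb R^{n+1}$ of norm at most 2, numbers $c_i\in[0,1]$, and $\beta\in(0,1]$. It minimizes

$$H(u):=\frac1M\sum_{i=1}^M(c_i-\langle u,a_i\rangle)_+$$

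over $\|u\|\le2$, up to an additive error $\beta/\sqrt n$. It is constructed in Section 4.4.

**FIT$(S)$** is used in the first stage, where a side sample $W$ is fixed. It minimizes

$$\sum_{z\in S}(\gamma-\langle u,z^+\rangle)_++\frac N{\rho|W|}\sum_{z\in W}(\gamma-\langle u,z^-\rangle)_+\tag{2}$$

up to an additive error $\gamma N$. The factor $N/(\rho|W|)$ will be at most one and is absorbed into $a_i$ and $c_i$. So this is one call of HINGE with $M=|S|+|W|$ and $\beta=\rho N/(2KM)$. We regard the result as a committee of size $T=1$.

**BOOST$(S)$** is used in the later stages. There the stage has kept $k\ge20B/\alpha$ examples, where $B:=3\rho m\ge N$, and $k/2\le|S|\le k$. Each of the $2|S|$ copies starts with weight one. As in smooth boosting (Servedio (2003)), the weights are capped. The caps are $\Gamma_+:=\alpha|S|/(10N)$ for plus copies and $\Gamma_-:=\alpha|S|/(10B)$ for minus copies, and both are at least one. The following round is repeated $T:=\lceil\log_2(k/N)\rceil$ times.

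- Draw $M=C_4NT$ copies independently, with probabilities proportional to their weights.
- Run HINGE on them with $c_i=\gamma$ and $\beta=\alpha\rho/(4K)$, and add the result $u$ to the committee.
- If $u$ errs on a copy of weight $\omega$ and cap $\Gamma$, set its weight to $\min(\Gamma,2^{16}\omega)$. Otherwise set it to $\max(1,\omega/2)$.

**BLOCKS$(S,\mathrm{TRAIN})$** receives $k\ge N$ examples and a routine that returns committees of size $T$. Put $\Lambda:=T\ln(2+k/N)$ and $d:=\lceil2\log_2\Lambda\rceil$. Take consecutive disjoint blocks $S_0,\dots,S_d$ of $S$ with $|S_0|=\lceil k/2\rceil$ and $|S_j|=\lfloor(3/4)^jk/6\rfloor$ for $j\ge1$. Return the $2^d\le2\Lambda^2$ committees

$$U_I:=\mathrm{TRAIN}\Big(S_0\cup\bigcup_{j\in I}S_j\Big),\qquad I\subseteq\{1,\dots,d\}.$$

This is a shallow variant of the overlapping subsamples of Hanneke (2016), which Larsen and Ritzert (2022) combined with boosting.

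In the algorithm, $E_i$ is the set of all $z$ such that $u_1,\dots,u_i$ all err on $z^+$. Restricting attention to such common errors follows Simon (2015). All draws are fresh.

---

**Algorithm 1: CASCADE**

**Input:** $\epsilon,\delta,K$. **Output:** Hypothesis $h$.

*Stage 1, with $\rho=R^{-1/6}$:*

1. Draw a sample $W$ of size $\lceil NR^{1/3}\rceil$. Set $u_1\leftarrow\mathrm{FIT}(W)$.
2. Draw $\lceil NR^{2/3}\rceil$ examples and keep those in $E_1$. Let $u_2$ be the result of FIT on them.
3. Draw $m$ examples and keep those in $E_2$. If fewer than $N$ are kept, set $u_3=u_4=u_2$ and go to step 5. Otherwise run BLOCKS on them with FIT.
4. Pick $N$ ordered pairs of the returned vectors, independently and uniformly with replacement. Draw $m$ examples and keep those in $E_2$. Let $(u_3,u_4)$ be the picked pair with the fewest common errors on their plus copies.
5. Let $h_1(x)$ be a label supported by all of $u_1,\dots,u_4$. If there is none, $h_1$ abstains.

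*Stages $i=2,3$, with $\rho=L^6/R$ and $\rho=1/R$, respectively:*

6. Draw $m$ examples and keep the $k$ on which all earlier stages abstain.
7. If $k<20B/\alpha$, let $h_i$ always abstain. Otherwise run BLOCKS on the kept examples with BOOST and pool the committees. Let $h_i(x)$ be a label supported by more than half of the pool. If there is none, $h_i$ abstains.

**Return** the hypothesis $h$ that evaluates $h_1,h_2,h_3$ in order and outputs the first label found, or $+1$ if all abstain.

---

If both labels qualify in a stage, it chooses $+1$. To bound the time on every input, the algorithm aborts with a constant hypothesis in any of these cases:

- more than $C_3NLR^{1/3}$ examples are kept in step 2, 3 or 4;
- $h_1$ abstains on more than $C_3mR^{-1/6}$ examples in an execution of step 6;
- Stage 3 keeps more than $C_3NL^6$ examples.

## 4. Cascade – Analysis

Our main result is the following.

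**Theorem 5** *Let $n\ge2$ and $\epsilon,\delta\in(0,1]$, and suppose that (1) holds.* CASCADE *draws $\mathcal O\big(\frac1\epsilon(n+\log\frac1\delta)\big)$ examples and runs in expected time $\mathcal O\big(\frac{Kn}\epsilon(n+\log\frac1\delta)\big)$. With probability at least $1-\delta$ its hypothesis has error at most $\epsilon$ and can be evaluated on a random example in expected time $\mathcal O(n)$. All hidden constants are absolute.*

The expectation in the training time is only over the coins of the algorithm. The sample size does not depend on $K$.

The proof uses (1) for just three values of $t$. For an arbitrary distribution and a uniformly random $w^*$, Proposition 1(a) and Markov's inequality show that each of these three conditions fails with probability at most $1/K$. So *for every distribution, Theorem 5 holds for all but a $3/K$ fraction of the targets.*

The theorem follows from three lemmas, which we prove afterwards.

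**Lemma 6 (averaging over blocks)** *Run* BLOCKS *on $k\ge N$ i.i.d. signed examples from any distribution. Assume that each call of* TRAIN *uses fresh coins and depends on these examples only through $k$ and its own input. Fix a sign and a number $D\ge N$, and let $\ell_I$ be the function $\ell^\pm$ of $U_I$ for that sign. With probability $1-\mathcal O(e^{-N})$ the following implication holds. If every $\ell_I$ is positive on at most $D$ of its training examples, then*

$$\mathbb E[\bar\ell^{\,2}]\le CD/k,\qquad\text{where }\bar\ell:=2^{-d}\sum_I\ell_I.$$

**Lemma 7 (boosting with two caps)** *If $S$ contains at most $B$ close examples, then with probability at least $1-Te^{-N-T}$ the committee* BOOST$(S)$ *has $\ell^+>0$ on at most $CN$ examples of $S$, and $\ell^->0$ on at most $CB$.*

**Lemma 8 (fast hinge minimization)** HINGE *can be implemented so that it is always correct and takes expected time*

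$$\mathcal O\left(\frac{Mn}{\beta\,\ln^{1/4}(2/\beta)}\right).$$

The logarithm in the denominator will pay for the repeated calls in the last stage.

### 4.1. Proof of Theorem 5 with Lemmas 6, 7 and 8

**Proof [Theorem 5]** At most $6m$ examples are drawn. Below we exclude a constant number of events, each of probability $\mathcal O(e^{-N})$. For large $C_1$ their total probability is at most $\delta$. Unless stated otherwise, Lemma 2 is used with $t=N$. We take $C_2$ large enough that $1\le L^6\le R$. No hidden constant in the error bounds depends on $C_1$ or $C_2$.

We show that each stage has two properties:

$$\mathbb P[\text{the stage is reached and predicts wrongly}]=\mathcal O(1/R),\tag{3}$$

$$\mathbb P[\text{the stage is reached and abstains}]=\mathcal O(\rho).\tag{4}$$

Since $\rho=1/R$ in Stage 3, the error of $h$ is then $\mathcal O(1/R)$. This is at most $\epsilon$ for large $C_2$.

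*Stage 1.* By Lemma 2(a), $W$ contains at most $3\rho|W|$ close examples. By Proposition 4(c), the objective (2) is then at most $6\gamma N$ at $u^*$, whatever $S$ is. So every output $u$ of FIT has objective at most $7\gamma N$. It therefore errs on at most $7N$ plus copies from $S$ and on at most $7\rho|W|$ minus copies from $W$. Lemma 2(b) on $W$ gives, for all these outputs at once,

$$\mathbb P[u\text{ errs on }z^-]\le14\rho+\mathcal O(LR^{-1/3})=\mathcal O(\rho).$$

If $h_1$ abstains, one of $u_1,\dots,u_4$ errs on $z^-$. This proves (4).

Lemma 2(b) on $W$ also gives $\mathbb P[E_1]=\mathcal O(LR^{-1/3})$. The set $E_2$ is an intersection of two affine halfspaces and contains at most $7N$ of the examples drawn in step 2. Hence $\mathbb P[E_2]=\mathcal O(LR^{-2/3})$. By Lemma 2(a), steps 2 to 4 each keep $\mathcal O(NLR^{1/3})$ examples and do not abort.

A wrong prediction requires $z\in E_4$. Let $k$ be the number of examples kept in step 3. By Lemma 2(a), $\mathbb P[E_2]\le C(k+N)/m$, which proves (3) if $k<N$.

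Let $k\ge N$. Given $k$ and the earlier steps, the kept examples are i.i.d. from the distribution conditioned on $E_2$. Each $\ell_I^+$ is $3/4$ times the error indicator of a single vector. Lemma 6 with $D=7N$ therefore gives

$$4^{-d}\sum_{I,I'}\mathbb P[z\in E_2,\text{ and }U_I,U_{I'}\text{ both err on }z^+]=\frac{16}9\,\mathbb P[E_2]\;\mathbb E[\bar\ell^{\,2}\mid E_2]=\mathcal O\Big(\frac km\cdot\frac Nk\Big)=\mathcal O(1/R).$$

By Markov's inequality a random pair exceeds $e$ times this average with probability at most $1/e$. So, except with probability $e^{-N}$, one of the $N$ picked pairs does not exceed it. Apply Lemma 2(a) with $t=2N$ to each picked pair and the sample of step 4. The good pair has $\mathcal O(N)$ common errors there, and hence so has the selected pair. Thus $\mathbb P[E_4]=\mathcal O(N/m)$, which is (3).

*Stages 2 and 3.* Let $\mu$ be the probability of reaching the stage. Lemma 2(a) gives

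$$k\le2m\mu+CN,\qquad\mu\le C(k+N)/m,$$

and shows that at most $B=3\rho m$ of the drawn examples are close. By (4) for the earlier stages and Lemma 2(a), the algorithm does not abort. If $k<20B/\alpha$, then $\mu=\mathcal O(\rho)$ and the stage makes no predictions, so (3) and (4) hold.

Otherwise $\mu=\mathcal O(k/m)$. Since $\Lambda=\mathcal O(T^2)$, there are $\mathcal O(T^4)$ calls of BOOST. All of them satisfy the conclusion of Lemma 7, except with probability $\mathcal O(T^5e^{-N-T})=\mathcal O(e^{-N})$. Apply Lemma 6 to the distribution conditioned on reaching the stage, with $D=CN$ for plus copies and $D=CB$ for minus copies.

Let $\bar q^\pm$ be the fraction of the pool that errs on $z^\pm$. By convexity, $\bar q^\pm\ge1/2$ implies $\bar\ell^\pm\ge1/4$. Markov's inequality yields

$$\mathbb P[\bar q^+\ge\tfrac12\mid\text{reached}]=\mathcal O(N/k),\qquad\mathbb P[\bar q^-\ge\tfrac12\mid\text{reached}]=\mathcal O(B/k).$$

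By Proposition 4(b), a wrong prediction implies the first event and an abstention implies the second. Multiplying by $\mu$ proves (3) and (4).

*Running time.* Reading all examples and evaluating $u_1,\dots,u_4$ on them takes time $\mathcal O(nm)$. Stage 1 makes $\mathcal O(L^2)$ calls of FIT, each with $M=\mathcal O(NLR^{1/3})$. By Lemma 8 they take expected time

$$\mathcal O\left(L^2\cdot\frac{KnM^2}{\rho N}\right)=\mathcal O(KnNL^4R^{5/6})=\mathcal O(Knm).$$

Step 4 evaluates $\mathcal O(L^4)$ distinct pairs on $\mathcal O(NLR^{1/3})$ examples, which takes time $\mathcal O(nm)$.

A later stage runs $\mathcal O(T^5)$ boosting rounds. By Lemma 8 they take expected time

$$\mathcal O\left(T^5kn+\frac{T^6KnN}{\rho\,\ln^{1/4}(2/\rho)}\right).\tag{5}$$

In Stage 2 we have $k=\mathcal O(mR^{-1/6})$, $T=\mathcal O(L)$ and $\rho=L^6/R$, so (5) is $\mathcal O(Knm)$. In Stage 3 we have $k=\mathcal O(NL^6)$, $T=\mathcal O(\ln L)$ and $\rho=1/R$, so (5) is

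$$\mathcal O\left(nm+Knm\,\frac{(\ln L)^6}{L^{1/4}}\right)=\mathcal O(Knm).$$

Finally, $h_2$ and $h_3$ consist of $\mathcal O(L^5)$ vectors and are evaluated only where $h_1$ abstains. This is an $\mathcal O(R^{-1/6})$ fraction of the examples. Hence step 6 takes time $\mathcal O(nm)$, and evaluating $h$ takes expected time $\mathcal O(n)$. ∎

### 4.2. Proof of Lemma 6

**Proof [Lemma 6]** We track a second moment, as Aden-Ali et al. (2024) do for the common error of two learners. For $0\le j\le d$ and $J\subseteq\{1,\dots,j\}$, let $\ell_{j,J}$ be the average of the $\ell_I$ with $I\cap\{1,\dots,j\}=J$. Put $V_j:=\max_J\mathbb E[\ell_{j,J}^2]$. We must bound $V_0$.

The set $\{\ell_I>0\}$ is a fixed Boolean function of $T$ affine halfspaces. Under the premise of the lemma it contains at most $D$ points of $S_0$. So Lemma 2(b) on $S_0$ gives $V_d\le C\Lambda D/k$.

Now fix $j\ge1$ and $J\subseteq\{1,\dots,j-1\}$, and assume $S_j$ is nonempty. Write $\psi=\ell_{j,J}$ and $\psi'=\ell_{j,J\cup\{j\}}$, so that $\ell_{j-1,J}=(\psi+\psi')/2$. The function $\psi$ is independent of $S_j$. We may therefore apply Lemma 2(c) on $S_j$ with weight $\psi$ and $t=N+j$. The total failure probability over all $j$ and $J$ is at most $\sum_j2^{j-1}e^{-N-j}=\mathcal O(e^{-N})$.

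Every committee contributing to $\psi'$ was trained on $S_j$. Under the premise, the mean of $\psi\psi'$ on $S_j$ is thus at most $D/|S_j|$. Averaging Lemma 2(c) over these committees and using $n+t\le3jD$, we get

$$\mathbb E[\psi\psi']\le C\sqrt{V_j\frac{jD}{|S_j|}}+C\frac{jD}{|S_j|}\le\frac{V_j}4+C\frac{jD}{|S_j|}.$$

Since $\mathbb E[\ell_{j-1,J}^2]\le V_j/2+\mathbb E[\psi\psi']/2$ and $|S_j|\ge(3/4)^jk/12$, it follows that

$$V_{j-1}\le\frac58V_j+Cj\left(\frac43\right)^j\frac Dk.\tag{6}$$

If $S_j$ is empty, then $(4/3)^j/k>1/6$, and (6) holds because $V_{j-1}\le1$. We have $(5/8)^d\le1/\Lambda$ and $\frac58\cdot\frac43=\frac56$. Iterating (6) gives

$$V_0\le\frac{V_d}\Lambda+C\frac Dk\sum_{j\ge1}j\left(\frac56\right)^j=\mathcal O(D/k).\qquad∎$$

### 4.3. Proof of Lemma 7

**Proof [Lemma 7]** We first show that in each round, except with probability $e^{-N-T}$, the vector $u$ errs on at most an $\alpha$ fraction of the weight.

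The total weight $\Omega$ is at least $2|S|$. The minus copies of close examples have weight at most $B\Gamma_-=\alpha|S|/10$, which is a fraction of at most $\alpha/20$. Use Lemma 2 with $t=N+T+1$. For large $C_4$, part (a) shows that these copies form at most an $\alpha/8$ fraction of the $M$ draws. So $H(u^*)\le\alpha\gamma/4$ by Proposition 4(c).

The accuracy of HINGE is $\beta/\sqrt n=\alpha\gamma/2$. Hence $H(u)\le3\alpha\gamma/4$, and $u$ errs on at most a $3\alpha/4$ fraction of the draws. Lemma 2(c) in $\mathbb R^{n+1}$, with $\psi=1$ and single halfspaces, bounds its weighted error by $\alpha$ for large $C_4$.

Suppose this holds in all rounds. Then a round changes $\Omega$ to at most

$$2|S|+\Omega/2+2^{16}\alpha\Omega=2|S|+\tfrac34\Omega,$$

so $\Omega\le8|S|$ throughout.

Call a copy *heavy* in a round if it starts the round with weight above $2^{-16}$ times its cap. In each round at most $2^{19}|S|/\Gamma_+=\mathcal O(N)$ plus copies and at most $2^{19}|S|/\Gamma_-=\mathcal O(B)$ minus copies are heavy. By counting, all but $\mathcal O(N)$ plus copies and $\mathcal O(B)$ minus copies are heavy in at most $T/8$ rounds.

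Consider one of these remaining copies. The binary logarithm of its weight starts at zero and ends at no more than $\log_2\Gamma_+\le T$. It falls by at most one per round. It rises by 16 in each round in which the copy is not heavy and $u$ errs on it. So there are at most $2T/16=T/8$ such rounds. Altogether at most $T/4$ members err on the copy, and the corresponding value of $\ell^\pm$ is zero. ∎

### 4.4. Proof of Lemma 8 with Lemma 9

We use the variance-reduced extragradient scheme of Alacaoglu and Malitsky (2022); see Carmon et al. (2019) for variance reduction in matrix games. Such methods can use batches of square-root size without loss (Kovalev et al. (2022)). Our saving comes from processing a batch faster than its members can be processed one by one.

**Lemma 9 (fast random products)** *Let $X$ be a real $p\times p'$ matrix, and let $g,Q$ be positive integers with $g(2g+1)^g\le Q$. After preprocessing in time $\mathcal O(pp'g)$, one can draw, for any given $v$, an unbiased estimate of $Xv$ with mean squared error at most $2\|X\|_F^2\|v\|^2/Q$ in time $\mathcal O(Q\lceil p/g\rceil)$.*

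**Proof [Lemma 8]** Put $g:=\lceil\sqrt{\ln(2/\beta)}\rceil$. Then $g(2g+1)^g=\mathcal O(\beta^{-1/16})$.

If $\sqrt n<g(2g+1)^g$, then $n=\mathcal O(\beta^{-1/8})$ and we use the ellipsoid method. On a ball in $\mathbb R^{n+1}$ it minimizes a convex function with values in $[0,5]$ to accuracy $\theta\le1$ in $\mathcal O(n^2\ln(2/\theta))$ iterations (Bubeck (2015), Theorem 2.4). An iteration costs $\mathcal O(Mn)$. With $\theta=\beta/\sqrt n$ the total is $\mathcal O(Mn\beta^{-1/2})$, which suffices.

From now on assume $g(2g+1)^g\le\sqrt n$, and put $Q:=\lceil\sqrt{ng}\rceil\ge3$.

*The saddle point problem.* Let $A$ have rows $a_i/\sqrt M$, so that $\|A\|_F\le2$, and let $c$ have entries $c_i/\sqrt M$. Then $H(u)$ is the maximum of $\langle v,c-Au\rangle$ over $v\in[0,M^{-1/2}]^M$. Let $Z$ be the product of the ball $\|u\|\le2$ with this box. Every $y\in Z$ has $\|y\|^2\le5$, and the projection $\Pi$ onto $Z$ takes time $\mathcal O(M)$. For $y=(u,v)$ define

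$$Jy:=(-A^\top v,Au),\qquad G(y):=Jy-(0,c).$$

The matrix $J$ is skew-symmetric with operator norm at most 2. Hence $\langle G(y),y-y^\circ\rangle$ is affine in $y$ for each $y^\circ$. For $y\in Z$ a direct calculation gives

$$\operatorname{gap}(y):=\max_{y^\circ\in Z}\langle G(y),y-y^\circ\rangle=H(u)-\min_{\|u'\|\le2}\langle v,c-Au'\rangle\ge H(u)-\min_{\|u'\|\le2}H(u').$$

The first minimum equals $\langle v,c\rangle-2\|A^\top v\|$, so the gap can be computed in time $\mathcal O(Mn)$. It suffices to find a point with gap at most $\beta/\sqrt n$.

*The iteration.* Lemma 9, applied to $A$ and $A^\top$, gives unbiased estimates $\tilde J(y)$ of $Jy$ with mean squared error at most $8\|y\|^2/Q$, each in time $\mathcal O(MQ/g)$. We work in epochs of $Q$ steps. Each epoch has an anchor $r$, for which $G(r)$ is computed exactly. Start with $y_0=r=0$ and $\eta=1/9$. Using fresh estimates, step $t$ computes

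$$\begin{aligned}
\bar y_t&=(1-1/Q)y_t+r/Q,\\
\varphi_t&=G(r)+\tilde J(y_t-r),&y_t'&=\Pi(\bar y_t-\eta\varphi_t),\\
\varphi_t'&=G(r)+\tilde J(y_t'-r),&y_{t+1}&=\Pi(\bar y_t-\eta\varphi_t').
\end{aligned}$$

The next anchor is the average of the $Q$ points $y_{t+1}$ of the epoch. After $\tau$ steps, where $Q$ divides $\tau$, we output the average $\hat y$ of all $y_t'$.

*One step.* Fix $y^\circ\in Z$. The two projections satisfy

$$\begin{aligned}
2\eta\langle\varphi_t',y_{t+1}-y^\circ\rangle&\le\|\bar y_t-y^\circ\|^2-\|y_{t+1}-y^\circ\|^2-\|\bar y_t-y_{t+1}\|^2,\\
2\eta\langle\varphi_t,y_t'-y_{t+1}\rangle&\le\|\bar y_t-y_{t+1}\|^2-\|y_t'-y_{t+1}\|^2-\|\bar y_t-y_t'\|^2.
\end{aligned}$$

Add to these the inequality $2\eta\langle\varphi_t'-\varphi_t,y_t'-y_{t+1}\rangle\le\eta^2\|\varphi_t'-\varphi_t\|^2+\|y_t'-y_{t+1}\|^2$. The difference $\|\bar y_t-y^\circ\|^2-\|\bar y_t-y_t'\|^2$ is affine in $\bar y_t$, and $1-1/Q\ge1/2$. With $\Delta_t:=\|y_t-y_t'\|^2$ and $\Delta_t':=\|r-y_t'\|^2$ we obtain

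$$2\eta\langle\varphi_t',y_t'-y^\circ\rangle\le P_t-\frac{\Delta_t}2-\frac{\Delta_t'}Q+\eta^2\|\varphi_t'-\varphi_t\|^2,\tag{7}$$

where

$$P_t:=(1-1/Q)\|y_t-y^\circ\|^2+\|r-y^\circ\|^2/Q-\|y_{t+1}-y^\circ\|^2.$$

By convexity and the choice of the next anchor, the sum of $P_t$ over an epoch is at most the decrease of $(1-1/Q)\|y_t-y^\circ\|^2+\|r-y^\circ\|^2$ over that epoch. Hence $\sum_tP_t\le2\|y^\circ\|^2\le10$.

*The noise.* Put $\xi_t:=\varphi_t-G(y_t)$ and $\xi_t':=\varphi_t'-G(y_t')$. Then

$$\mathbb E\|\xi_t'\|^2\le\frac8Q\mathbb E\Delta_t',\qquad\mathbb E\|\xi_t\|^2\le\frac{16}Q\mathbb E[\Delta_t+\Delta_t'].$$

Since $\varphi_t'-\varphi_t=J(y_t'-y_t)+\xi_t'-\xi_t$, its squared norm is at most $3(4\Delta_t+\|\xi_t'\|^2+\|\xi_t\|^2)$. Therefore

$$\eta^2\,\mathbb E\big[\|\varphi_t'-\varphi_t\|^2+\|\xi_t'\|^2\big]\le\frac1{81}\mathbb E\Big[36\Delta_t+\frac{80\Delta_t'}Q\Big]\le\mathbb E\Big[\frac{\Delta_t}2+\frac{\Delta_t'}Q\Big].\tag{8}$$

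Sum (7) over $t$, substitute $\varphi_t'=G(y_t')+\xi_t'$ on the left, and use $2\eta\langle\sum_t\xi_t',y^\circ\rangle\le5+\eta^2\|\sum_t\xi_t'\|^2$. The resulting upper bound does not depend on $y^\circ$, so

$$2\eta\tau\operatorname{gap}(\hat y)\le15+\eta^2\Big\|\sum_t\xi_t'\Big\|^2-2\eta\sum_t\langle\xi_t',y_t'\rangle+\sum_t\Big(\eta^2\|\varphi_t'-\varphi_t\|^2-\frac{\Delta_t}2-\frac{\Delta_t'}Q\Big).$$

Each $\xi_t'$ has mean zero given everything up to $y_t'$. Thus $\mathbb E\langle\xi_t',y_t'\rangle=0$ and $\mathbb E\|\sum_t\xi_t'\|^2=\sum_t\mathbb E\|\xi_t'\|^2$. By (8), $\mathbb E\operatorname{gap}(\hat y)\le15/(2\eta\tau)$.

Let $\tau$ be the smallest multiple of $Q$ that is at least $135\sqrt n/\beta$. The gap is nonnegative, so it is at most $\beta/\sqrt n$ with probability at least $1/2$. We compute the gap and restart until this happens.

*The cost.* Including its share of the anchor computation, a step costs $\mathcal O(MQ/g+Mn/Q)=\mathcal O(M\sqrt{n/g})$. With the preprocessing, the expected total is

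$$\mathcal O\left(Mng+\frac{Mn}{\beta\sqrt g}\right).$$

The claim follows from $g^{3/2}=\mathcal O(1/\beta)$ and $\sqrt g\ge\ln^{1/4}(2/\beta)$. ∎

### 4.5. Proof of Lemma 9

**Proof [Lemma 9]** We combine importance sampling with the table method of Arlazarov et al. (1970), in the form used by Liberty and Zucker (2009). Zero columns of $X$ are ignored. Split every other column as

$$X_i/\|X_i\|=x_i^{\rm large}+x_i^{\rm grid}+x_i^{\rm rest}.$$

The first part contains the entries of absolute value above $\sqrt{g/p}$. There are at most $p/g$ of them, and we store them as a list. The second part contains the other entries, rounded towards zero to multiples of $1/\sqrt{gp}$. These take at most $2g+1$ values. We have

$$\|x_i^{\rm large}+x_i^{\rm grid}\|\le1,\qquad\|x_i^{\rm rest}\|^2\le1/g.$$

Divide the coordinates into $\lceil p/g\rceil$ groups of size at most $g$. For each column and group, store which of the at most $(2g+1)^g$ patterns $x_i^{\rm grid}$ shows on that group. All this takes time $\mathcal O(pp'g)$.

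Let $\pi_i:=\|X_i\|^2/\|X\|_F^2$ and $\lambda_i:=v_i\|X_i\|/\pi_i$. For $i$ drawn from $\pi$ we have $\mathbb E[\lambda_iX_i/\|X_i\|]=Xv$ and $\mathbb E\lambda_i^2\le\|X\|_F^2\|v\|^2$. Our estimate is the average of $\lambda_i(x_i^{\rm large}+x_i^{\rm grid})$ over $Q$ independent draws, plus the average of $\lambda_ix_i^{\rm rest}$ over $\lceil Q/g\rceil$ further draws. It is unbiased, and its mean squared error is at most

$$\Big(\frac1Q+\frac gQ\cdot\frac1g\Big)\|X\|_F^2\|v\|^2=\frac2Q\|X\|_F^2\|v\|^2.$$

The large parts and the rests are summed directly in time $\mathcal O(Q\lceil p/g\rceil)$. For the grid parts we treat each group separately, with one accumulator per pattern. For each draw we add $\lambda_i$ to the accumulator of the stored pattern. Then we sum all patterns, weighted by their accumulators. This takes time $\mathcal O(Q+g(2g+1)^g)=\mathcal O(Q)$ per group, as required. ∎

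## 5. Conclusions and Open Problems

A soft margin around the target is enough to learn halfspaces from the optimal number of examples, in expected time proportional to the size of that sample. No symmetry, lower bound on the density, or anti-concentration in other directions is needed.

CASCADE gives up some attractive features of ADAPTIVEPERCEPTRON. Can the bounds of Theorem 5 be attained under (1) with a single halfspace as output, or with a worst-case bound on the time? Can the table lookups of Lemma 9 be avoided? With $g=1$ our analysis loses a factor of $(\log\log(1/\epsilon))^6$ in the time and nothing in the sample size. Finally, we do not know whether the linear dependence of the time on $K$ can be reduced without adding a higher power of $n$.
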